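# Exact Minimax Risk in Duration Models with Marginally and Conditionally Independent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Su (2019) estimates policy effects on a censored duration, assuming that censoring is independent of the duration both marginally and given covariates. We find the exact local asymptotic minimax risk in this model. We work at a fixed date and at interior laws, with densities that are bounded away from zero and Hölder of order $r\ne d/4$ in $d$ covariates. If $r>d/4$, the risk is the variance left after projecting out a continuum of restrictions that the two assumptions jointly impose. A single estimator attains this bound, which can be an arbitrarily small fraction of the variance of Su's estimator. If $r<d/4$, the ordinary Kaplan–Meier estimator is asymptotically minimax for the duration distribution on every open set of laws, although its variance can exceed the bound by any factor. In that case no estimator has a smaller asymptotic variance outside a meagre set of laws.

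*Keywords*: Counterfactual distribution, Kaplan–Meier estimator, Local asymptotic minimax risk, Overidentification

*JEL Classification*: C14, C24, C41

## 1 Introduction

The evaluation of a policy that has not been implemented compares an actual distribution with a counterfactual one. Su (2019) extends the nonparametric comparison of Rothe (2010) to censored durations. In his model $T=\varphi(X,\varepsilon)$, and the researcher observes $X$ together with
$$Y=T\wedge C,\qquad \delta=1\{T\le C\}.$$
A policy replaces $X$ by $X^*$ and generates $T^*=\varphi(X^*,\varepsilon)$. Su estimates $F_T$ by the Kaplan–Meier estimator, which needs $T\perp C$. He estimates $F_{T^*}$ by averaging conditional Kaplan–Meier estimators, which needs $T\perp C\mid X$. Under both assumptions, and with $r>3d/2$ derivatives in the $d$ covariates, he obtains a joint Gaussian limit at rate $\sqrt n$.

The objective of this paper is to determine how far the variance in that limit can be reduced. There is room for a reduction because the two independence assumptions together restrict the observed data:
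$$\operatorname{Cov}\big(F_{T|X}(s|X),F_{C|X}(c|X)\big)=0\quad\text{for all }s,c.\tag{1}$$
For densities bounded away from zero and a fixed date, the answer has two parts.

If $r>d/4$, all the restrictions (1) can be used. Theorem 1 gives the resulting variance $V_{\rm eff}$, an estimator that attains it, and a matching lower bound. For policy effects the gain over Su's estimator is not bounded by any universal factor.

If $r<d/4$, the covariates are of no first-order use for estimating $F_T$. Theorem 2 shows that the minimax constant is exactly the Kaplan–Meier variance, even near a law at which the covariates almost determine the duration. The parametric rate is therefore attainable while the efficiency bound is not. With $r=2$, the gain is available for up to seven covariates and disappears from nine onward.

Both lower bounds come from one construction. We add a common, rapidly oscillating component to the conditional densities of $T$ and $C$. To the data it looks like an unobserved frailty, yet both independence assumptions hold exactly. A frailty that creates dependence of order $1/n$ can be hidden at every $r$, and this removes the curvature of (1). When $r<d/4$, dependence of order $n^{-1/2}$ can be hidden, and this removes the content of (1) altogether.

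These results complement the literature on efficiency under censoring. Wellner (1982) proves that the Kaplan–Meier estimator is optimal without covariates. Robins and Rotnitzky (1992) show how covariates recover information lost to censoring, and Westling et al. (2024) give efficient estimators under conditional independence. Farina et al. (2026) improve on Kaplan–Meier under marginal independence by using an additional sample from the distribution of $X$, which is not available here. Chen and Santos (2018) and Chen and Xie (2026) relate efficiency gains to overidentification in regular models. A model with both marginal and conditional independence has singular points, as is known in the Gaussian case (Drton and Sullivant, 2007). Our bound covers such points.

The number $d/4$ is familiar as a threshold for *rates*. See Bickel and Ritov (1988), Birgé and Massart (1995), and Robins et al. (2009), from whom we take the use of random signs. Ritov and Bickel (1990) and Robins and Ritov (1997) show that information bounds can be unattainable. Our contribution is the exact *constant* on each side of the threshold in the model (1), which to our knowledge was not known on either side.

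Throughout, $J=[0,1]^d$. For a function on $J$, the norm $\|\cdot\|_r$ is the largest of the sup norms of its derivatives up to order $\ell=\lceil r\rceil-1$ and the $(r-\ell)$-Hölder constants of its derivatives of order $\ell$. The densities of $X$ and $X^*$ are $m$ and $m^*$. Given $X=x$, the variables $T$ and $C$ have densities $f(\cdot|x)$ and $g(\cdot|x)$ and survival functions $S(\cdot|x)$ and $G(\cdot|x)$. Their marginal densities are $f_T$ and $f_C$, and $\Lambda_T$ is the marginal cumulative hazard of $T$.

Section 2 describes the model and the estimator. Section 3 states the bounds, Section 4 measures the gains, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model and estimation

### 2.1 Setup and objects of interest

We measure time on the probability scale of a fixed continuous reference distribution, so that $T,C\in[0,1]$. The covariates take values in $J$.

**Assumption D** (Data). We observe $n$ independent copies of $Z=(Y,\delta,X,X^*)$ under one of two designs:

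- (a) $X^*$ is independent of $(T,C,X)$ and has unknown density $m^*$.
- (b) $X^*=\pi(X)$ for a known $C^\infty$ diffeomorphism $\pi$ of $J$ onto $J$.

**Assumption I** (Identification).

- I1. $T\perp C$.
- I2. $T\perp C\mid X$.
- I3. $\varepsilon\perp(X,X^*)$.

**Assumption SM** (Smoothness). For given $r>0$ and $L>1$, and almost all $s,c$, the functions $m$, $f(s|\cdot)$ and $g(c|\cdot)$ are at least $1/L$ and have $\|\cdot\|_r\le L$. In design (a), also $\|m^*\|_r\le L$.

Unlike Su, we require the densities to be bounded below everywhere. We do not require smoothness in time, or that the support of $X^*$ lie in the interior of $J$.

Let $\mathcal P(r,L)$ be the set of laws of $(T,C,X,X^*)$ satisfying these assumptions, with the total variation metric. A law is *interior* if it belongs to $\mathcal P(r,L_0)$ for some $L_0<L$. Under I2, Assumption I1 is equivalent to (1). Assumption I3 places no restriction on $f$, since $\varphi$ may be the conditional quantile function and $\varepsilon$ uniform. It gives $F_{T^*}(t)=E\,F_{T|X}(t|X^*)$.

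Fix $t\in(0,1)$. The object of interest is
$$\theta(P)=\nu\big(F_{T^*}(t),F_T(t)\big),$$
where $\nu$ is continuously differentiable on $(0,1)^2$. We write $\nu_1,\nu_2$ for its partial derivatives at the true value. The distribution policy effect has $\nu(x,y)=x-y$. The cumulative hazard policy effect has $\nu(x,y)=\log\{(1-y)/(1-x)\}$.

For a set $\mathcal N$ of laws, define
$$\mathcal R_A(\mathcal N)=\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\mathcal N}E_P\big[n(\hat\theta-\theta(P))^2\wedge A\big],\qquad \mathcal R(\mathcal N)=\sup_{A>0}\mathcal R_A(\mathcal N).$$
Estimators may be randomized. Our lower bounds use this truncated loss, while our upper bounds use untruncated squared error.

### 2.2 Nonparametric identification and estimation

Suppose that $r>d/4$. The first stage estimates
$$\Gamma(s,c)=E[S(s|X)G(c|X)],\qquad \Gamma^*(s,c)=E[S(s|X^*)G(c|X^*)]$$
for fixed $s,c\in[0,1)$. Put $\zeta=\max(s,c)$ and $\mathsf E=\{Y\le s,\delta=1\}\cup\{Y\le c,\delta=0\}$. For $u\le\zeta$ let
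$$R(u,x)=m(x)S(u|x)G(u|x),$$
$$N(u,x)=m(x)\big[f(u|x)G(u|x)1\{u\le s\}+g(u|x)S(u|x)1\{u\le c\}\big].$$
Thus $N$ is the subdensity of $(Y,X)$ on $\mathsf E$, and
$$H(x):=S(s|x)G(c|x)=e^{-\Lambda(x)},\qquad \Lambda(x)=\int_0^\zeta \frac{N(u,x)}{R(u,x)}\,du.$$

Divide $J$ into cubes of side $h\asymp n^{-\rho}$, where $1/(4r)<\rho<1/d$. Let $\Pi$, with kernel $\Pi(x,y)$, be the $L^2(dx)$ projection onto functions that are polynomials of degree at most $\lceil r\rceil-1$ on each cube. Put $\eta=(nh^d)^{-1/2}$, and fix $k\ge1$ with $\eta^{k+1}=o(n^{-1/2})$.

Split the sample into $B=(k+1)(k+2)+1$ blocks of size $n_0=\lfloor n/B\rfloor$. For each block draw an independent Poisson count with mean $n_1=n_0-n_0^{2/3}$. If any count exceeds $n_0$, report zero. Otherwise, summing over that many initial observations of a block, form
$$\hat R(u,x)=\frac1{n_1}\sum_i1\{Y_i\ge u\}\Pi(x,X_i),\qquad \hat N(du,x)=\frac1{n_1}\sum_i1_{\mathsf E_i}1\{Y_i\in du\}\Pi(x,X_i).$$

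To remove nonlinearity bias we use a Taylor expansion with independent factors, as in Robins et al. (2008) and Koltchinskii and Li (2023):
$$\mathcal T_\phi(U_0,\dots,U_k)=\sum_{j=0}^k\frac{\phi^{(j)}(U_0)}{j!}\prod_{l=1}^j(U_l-U_0).$$
Each function applied below is cut off smoothly outside a neighbourhood of the compact range of its population argument. The first stage has three steps.

1. Apply $\mathcal T_{1/y}$ to $k+1$ copies of $\hat R(u,x)$. Integrate the result against $\hat N(du,x)$ from a further block to obtain $\hat\Lambda(x)$.
2. Apply $\mathcal T_{\exp(-y)}$ to $k+1$ copies of $\hat\Lambda(x)$, built from disjoint blocks, to obtain $\hat H(x)$.
3. Average $\hat H(X_i)$, or $\hat H(X_i^*)$, over the whole remaining block.

Averaging over the $B$ cyclic shifts of the blocks defines $\hat\Gamma(s,c)$ and $\hat\Gamma^*(s,c)$. Set
$$\hat\theta_0=\nu\big(1-\hat\Gamma^*(t,0),\,1-\hat\Gamma(t,0)\big),\qquad \hat D(s,c)=\hat\Gamma(s,c)-\hat\Gamma(s,0)\hat\Gamma(0,c).$$
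By (1), $\hat D(s,c)$ estimates zero. In the second stage we subtract from $\hat\theta_0$ an estimated regression on a slowly growing number of these statistics, as in the generalized method of moments. Section A.3 gives the weights.

## 3 Asymptotic theory

### 3.1 Representations

Let
$$M_T(u)=1\{Y\le u,\delta=1\}-\int_0^{u\wedge Y}\frac{f(v|X)}{S(v|X)}\,dv,$$
and define $M_C$ in the same way with $\delta=0$, $g$ and $G$. Given $X$, these are orthogonal martingales. Put
$$\xi_T(s)=S(s|X)\int_0^s\frac{dM_T(u)}{S(u|X)G(u|X)},\qquad \xi_C(c)=G(c|X)\int_0^c\frac{dM_C(u)}{S(u|X)G(u|X)}.$$
With $a_s=F_{T|X}(s|X)-F_T(s)$ and $b_c=F_{C|X}(c|X)-F_C(c)$, define
$$\psi^*=F_{T|X}(t|X^*)-F_{T^*}(t)+\frac{m^*(X)}{m(X)}\xi_T(t),\qquad \psi^0=a_t+\xi_T(t),$$
$$\psi=\nu_1\psi^*+\nu_2\psi^0,\qquad D_{s,c}=a_sb_c+b_c\,\xi_T(s)+a_s\,\xi_C(c).$$

Call an estimator $\hat\vartheta$ of $\vartheta(P)$ *uniformly linear* with influence function $\phi_P$ if the $\phi_P$ are uniformly bounded, have mean zero, and
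$$\sup_{P\in\mathcal P(r,L)}nE_P\Big(\hat\vartheta-\vartheta(P)-\frac1n\sum_{i=1}^n\phi_P(Z_i)\Big)^2\to0.$$
The first proposition is a uniform version of a classical fact.

**Proposition 1.** *For every $r>0$, the Kaplan–Meier estimator $\hat F_T(t)$ is uniformly linear with influence function*
$$\xi=\delta\kappa(Y)-\int_0^Y\kappa\,d\Lambda_T,\qquad \kappa(u)=\frac{1-F_T(t)}{1-F_Y(u)}1\{u\le t\}.$$

**Proposition 2.** *If $r>d/4$, then $\hat\theta_0$ and $\hat D(s,c)$ are uniformly linear estimators of $\theta$ and $0$, with influence functions $\psi$ and $D_{s,c}$.*

### 3.2 Asymptotic properties

Let $\mathcal D$ be the closed span of $\{D_{s,c}:s,c\in[0,1)\}$ in $L^2(P)$. We compare three variances:
$$V_{\rm eff}=\min_{D\in\mathcal D}E(\psi-D)^2,\qquad V_{\rm Su}=E(\nu_1\psi^*+\nu_2\xi)^2,$$
$$V_{\rm KM}=E\xi^2=(1-F_T(t))^2\int_0^t\frac{d\Lambda_T}{1-F_Y}.$$
Under the conditions of Su (2019, Theorems 1 and 2), $V_{\rm Su}$ is the asymptotic variance of his estimator.

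**Theorem 1.**

*(i) Let $r>0$, and let $\mathcal N$ be a neighbourhood in $\mathcal P(r,L)$ of an interior law $P_0$. Then $\mathcal R(\mathcal N)\ge V_{\rm eff}(P_0)$.*

*(ii) If $r>d/4$, there is an estimator $\hat\theta$ such that, for every $P_0\in\mathcal P(r,L)$,*
$$\inf_{\mathcal N}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal N}nE_P(\hat\theta-\theta(P))^2\le V_{\rm eff}(P_0),$$
*where $\mathcal N$ ranges over the neighbourhoods of $P_0$. Moreover, $\sqrt n(\hat\theta-\theta(P_0))\Rightarrow N(0,V_{\rm eff}(P_0))$ under $P_0$.*

Part (i) does not follow by simply differentiating (1). Suppose that $T,C,X$ are mutually independent, and perturb $f$ by $\tau(2s-1)z(x)$ and $g$ by $\tau(2c-1)z(x)$, with $z$ nonconstant. Then (1) holds to first order but fails at order $\tau^2$, and no correction of order $o(\tau)$ repairs it. Solutions of the linearized restriction need not be tangent to any smooth submodel.

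Below the threshold the risk changes.

**Theorem 2.** *Let $r<d/4$, and let $\mathcal N$ be a nonempty open subset of $\mathcal P(r,L)$.*

*(i) For $\theta=F_T(t)$,*
$$\mathcal R(\mathcal N)=\sup_{P\in\mathcal N}V_{\rm KM}(P)=\lim_{n\to\infty}\sup_{P\in\mathcal N}nE_P\big(\hat F_T(t)-F_T(t)\big)^2.$$

*(ii) If $\mathcal N$ contains a law with $\nu_1\ne0$ and $m^*\ne m$, then $\mathcal R(\mathcal N)=\infty$.*

*If instead $r=d/4$, let $\mathcal B$ be an open total variation ball centred at $P_0\in\mathcal P(r,L_0)$. Then $\lim_{L\to\infty}\mathcal R(\mathcal B\cap\mathcal P(r,L))$ is at least $V_{\rm KM}(P_0)$ for $\theta=F_T(t)$. It is infinite when $\nu_1\neq0$ and $m^*\ne m$ at $P_0$.*

Su's limit theorem is pointwise in $P$, and the obstruction applies to pointwise statements too. The space $\mathcal P(r,L)$ is complete by Lemma 1, so a meagre subset contains no nonempty open set.

**Corollary 1.** *Let $r<d/4$, and let $\hat\theta$ be any sequence of estimators.*

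*(i) For $\theta=F_T(t)$, the laws at which $\sqrt n(\hat\theta-\theta)$ has a limit distribution with second moment below $V_{\rm KM}$ form a meagre subset of $\mathcal P(r,L)$.*

*(ii) The laws at which $\nu_1\ne0$, $m^*\ne m$ and $\sqrt n(\hat\theta-\theta)$ is tight also form a meagre subset.*

## 4 Examples

Call a law *smooth* if it satisfies Assumptions D and I, the densities $m,f,g$ are positive and $C^\infty$, and $m^*$ is $C^\infty$. For every $r$, such a law is interior once $L$ is large. Let $\mathcal M$ be the set of $C^\infty$ densities with compact support in the interior of $J$.

**Proposition 3.** *Consider smooth laws in design (a).*

*(i) Let $\theta=F_{T^*}(t)$, and fix the law of $(T,C,X)$. Then $V_{\rm eff}=V_{\rm Su}$ for all $m^*\in\mathcal M$ if and only if $C\perp(T,X)$.*

*(ii) Let $\theta$ be the distribution or cumulative hazard policy effect. For every $m^*\in\mathcal M$ there are laws with $\theta\ne0$ at which $V_{\rm eff}/V_{\rm Su}$ is arbitrarily small.*

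*(iii) Let $\theta=F_T(t)$. There are laws with $C\perp(T,X)$ at which $V_{\rm eff}/V_{\rm KM}$ is arbitrarily small.*

At a law from part (iii), the local minimax risk is $V_{\rm eff}$ when $r>d/4$ and $V_{\rm KM}$ when $r<d/4$. It can therefore jump by an arbitrarily large factor while the rate remains $\sqrt n$. The set $\{V_{\rm eff}<V_{\rm KM}\}$ is open by Lemma 1. Hence, by Corollary 1, no estimator attains $V_{\rm eff}$ even pointwise throughout a neighbourhood of such a law when $r<d/4$.

## 5 Conclusion

Assuming both forms of independent censoring overidentifies the counterfactual duration model. Above smoothness $d/4$ the additional restrictions can be used in full. Below it, the Kaplan–Meier estimator is asymptotically minimax for the actual distribution, and the effect of a nontrivial policy cannot be estimated uniformly at rate $\sqrt n$.

Some questions remain. We have not determined the constant at $r=d/4$ for fixed $L$, and we have not treated confidence bands. The estimator in Theorem 1 is built to prove attainability, and a practical version would need a rule for the number of restrictions.

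## Appendix A. Technical Proofs

The lower bounds use the following terminology. Let $p(s,c,x)=m(x)f(s|x)g(c|x)$. A *direction* at $P$ is a tuple $v=(q,q^*,\dot f,\dot g,K)$ such that:

- $q\in L^2(m)$ and $q^*\in L^2(m^*)$ have mean zero, with $q^*=0$ in design (b);
- $\dot f(s|x)$, $\dot g(c|x)$ and $K(s,c|x)$ are square integrable and integrate to zero in each time argument.

Write $\dot p=m(qfg+\dot fg+f\dot g+K)$. The term $K$ is a first-order violation of I2. Every square integrable $\dot p$ with integral zero has this form, with
$$q=m^{-1}\iint\dot p\,ds\,dc,\qquad \dot f=m^{-1}\int\dot p\,dc-qf,\qquad \dot g=m^{-1}\int\dot p\,ds-qg.$$

Put $f^\circ=f-f_T$ and $g^\circ=g-f_C$. The direction is *admissible* if
$$\int_J\big(qf^\circ g^\circ+\dot fg^\circ+f^\circ\dot g+K\big)\,m\,dx=0\quad\text{for almost all }(s,c).\tag{A.1}$$
Expanding the products shows that (A.1) is equivalent to $\int\dot p\,dx=\dot f_Tf_C+f_T\dot f_C$, where $\dot f_T$ and $\dot f_C$ are the marginals of $\dot p$. It says that I1 holds to first order.

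The observed score and the information are
$$\dot\ell_v=E[\dot p/p\mid Y,\delta,X]+q^*(X^*),\qquad I(v)=E\dot\ell_v^2.$$
The derivative of the parameter is
$$\dot\theta(v)=\nu_1\int_J\int_0^t(f\dot m^*+\dot fm^*)+\nu_2\int_J\int_0^t(qf+\dot f)m.$$
Here $\dot m^*=q^*m^*$ in design (a), and $\dot m^*$ is the image of the signed density $qm$ under $\pi$ in design (b).

Let $\varrho_A(V)$ be the mean of $y^2\wedge A$ under $N(0,V)$, with $\varrho_A(\infty)=A$. Lemma 2 shows that an admissible direction gives the lower bound $\varrho_A(\dot\theta^2/I)$ whenever $K=0$ or $r<d/4$.

### A.1 Proof of Proposition 1

Let $\bar Y(u)$ be the number at risk, and let $\bar M$ be the sum of the marginal counting process martingales. Put
$$W(u)=\frac{1-\hat F_T(u-)}{1-F_T(u)}\cdot\frac{n1\{\bar Y(u)>0\}}{\bar Y(u)}.$$
On $\{\bar Y(t)>0\}$ we have the identity (Gill, 1980, Section 3.2)
$$\hat F_T(t)-F_T(t)=\frac{1-F_T(t)}{n}\int_0^tW\,d\bar M.$$
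The complementary event has exponentially small probability. Both sides are bounded on it, by the same identity stopped at $\max_iY_i$.

The variable $\bar Y(u)$ is binomial with success probability bounded below. Thus $n1\{\bar Y>0\}/\bar Y\to1/(1-F_Y)$ in $L^2$, uniformly in $P$ and $u\le t$. The first factor of $W$ is bounded, so the martingale isometry gives $E(\hat F_T(u)-F_T(u))^2=O(1/n)$ uniformly. Hence $W\to1/(1-F_Y)$ in $L^2$ uniformly.

A second use of the isometry bounds $n$ times the mean squared linearization error by
$$\int_0^tE\Big(W-\frac1{1-F_Y}\Big)^2d\Lambda_T+o(1),$$
which tends to zero uniformly. ∎

### A.2 Proof of Proposition 2

Let $(\tilde X,w)$ be $(X,m)$ or $(X^*,m^*)$. The functions $w$, $H$, $N(u,\cdot)$, $R(u,\cdot)$ and $1/R(u,\cdot)$ have uniformly bounded Hölder norms. The kernel $\Pi(x,y)$ is $O(h^{-d})$ and vanishes unless $x$ and $y$ lie in the same cube. Also $\|\phi-\Pi\phi\|_\infty=O(h^r\|\phi\|_r)$.

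Write $R_h=\Pi R$, $N_h=\Pi N$, $\Lambda_h=\int_0^\zeta N_h/R_h\,du$ and $H_h=e^{-\Lambda_h}$. The symbol $O_*(a)$ denotes a variable whose $L^j$ norm is $O(a)$ for every finite $j$, uniformly in $P,u,x$.

We analyse the estimator as if each block had an unlimited supply of observations. That version has bounded fourth moment by the bounds below. It differs from the actual estimator on an event whose probability vanishes faster than any power of $n$, so the difference is negligible.

*Step 1: moments.* The $j$th cumulant of $\int\phi(u)\hat N(du,x)$ is $O(\eta^{2j-2}\int|\phi|^j)$, and $2j-2\ge j$ for $j\geq2$. Expressing central moments through cumulants gives, for even $j$,
$$E\Big|\int\phi\,(d\hat N-N_h\,du)\Big|^j=O\Big(\eta^j\int_0^\zeta|\phi|^j\,du\Big).\tag{A.2}$$
In the same way, $\hat R-R_h=O_*(\eta)$.

Let $U_0,\dots,U_k$ be independent copies with mean $\mu$ and $U_l-\mu=O_*(\eta)$. Given $U_0$, the mean of $\mathcal T_\phi$ is the Taylor polynomial of $\phi$ at $U_0$, evaluated at $\mu$. Taylor's theorem therefore gives
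$$E\mathcal T_\phi=\phi(\mu)+O(\eta^{k+1}),\qquad \mathcal T_\phi=\phi(\mu)+\phi'(\mu)(U_1-\mu)+O_*(\eta^2).\tag{A.3}$$

*Step 2: pointwise expansion.* Apply (A.3) to $1/y$. Then apply (A.2), conditionally on the other blocks, to $\phi=\mathcal T_{1/y}-1/R_h$. We obtain
$$E\hat\Lambda=\Lambda_h+O(\eta^{k+1}),\qquad \hat\Lambda=\Lambda_h+Q+O_*(\eta^2),$$
where
$$Q(x)=\int_0^\zeta\frac{d\hat N-N_h\,du}{R_h}-\int_0^\zeta\frac{N_h(\hat R-R_h)}{R_h^2}\,du.$$
Here $\hat N$ and $\hat R$ come from two particular blocks. A second application of (A.3) gives
$$\hat H=H_h-H_hQ+e,\qquad e(x)=O_*(\eta^2),\qquad Ee(x)=O(\eta^{k+1}).$$

*Step 3: integration.* The samples are Poisson, so the restrictions of $e$ to different cubes are independent. Thus $\int we$ has mean $o(n^{-1/2})$ and variance $O(h^d\eta^4)=O(\eta^2/n)$.

For the deterministic term,
$$\int w(H_h-H)=-\iint wH\Big[\frac{N_h-N}{R}-\frac{N(R_h-R)}{R^2}\Big]du\,dx+O(h^{2r}).$$
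For functions $\phi,\chi$ of bounded Hölder norm,
$$\int\phi(\chi-\Pi\chi)=\int(\phi-\Pi\phi)(\chi-\Pi\chi)=O(h^{2r}).$$
Hence $\int w(H_h-H)=O(h^{2r})=o(n^{-1/2})$.

Finally, $-\int wH_hQ$ is a sum of two centred Poisson averages. Their summands are
$$-1_{\mathsf E}\,\Pi\big[wH_h/R_h(Y,\cdot)\big](X)\quad\text{and}\quad\int_0^{Y\wedge\zeta}\Pi\big[wH_hN_h(u,\cdot)/R_h(u,\cdot)^2\big](X)\,du.$$
These are uniformly within $O(h^r)$ of
$$\phi_1=-1_{\mathsf E}\frac{(wH)(X)}{R(Y,X)},\qquad \phi_2=(wH)(X)\int_0^{Y\wedge\zeta}\frac{N(u,X)}{R(u,X)^2}\,du.$$
The sum of the last two functions has mean zero, because
$$\phi_1+\phi_2=-\frac{w(X)}{m(X)}\big[G(c|X)\xi_T(s)+S(s|X)\xi_C(c)\big].$$

*Step 4: averaging.* The evaluation block is independent of $\hat H$, and $\sup_xE(\hat H-H)^2\to0$. Its average therefore equals $\int w\hat H$ plus the block mean of $H(\tilde X)-\int wH$, up to $o(n^{-1/2})$ in $L^2$.

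After cyclic averaging, each block contributes one Poisson average of $\phi_1+\phi_2$ and one block mean of $H(\tilde X)-\int wH$, each with weight $1/B$. The Poisson count differs from $n_0$ by $O(n^{2/3})$ in $L^1$. Hence the Poisson average of a bounded centred function differs from its block mean by $o(n^{-1/2})$ in $L^2$. The first-stage estimator is thus uniformly linear, with influence function
$$H(\tilde X)-\int wH+\phi_1+\phi_2.$$

Uniform linearity is preserved by compactly supported $C^1$ maps. Indeed, the Taylor remainder is at most the estimation error times a bounded modulus of continuity, and the normalized linear term has bounded fourth moment. Apply this to $\nu$ and to $(x,y,z)\mapsto x-yz$. Using (1), the influence functions are $\psi$ and $D_{s,c}$. ∎

### A.3 Proof of Theorem 1

(i) We may assume that $V=V_{\rm eff}(P_0)>0$. Consider the square integrable variables of the form
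$$q(X)+q^*(X^*)+\int\kappa_T(u,X)\,dM_T(u)+\int\kappa_C(u,X)\,dM_C(u),\tag{A.4}$$
with $q,q^*$ as in the definition of a direction. The four terms are orthogonal, so by the martingale isometry these variables form a closed subspace. It contains $\psi$ and $\mathcal D$. The residual $\tilde\psi$ from projecting $\psi$ on $\mathcal D$ therefore has the form (A.4), and $E\psi\tilde\psi=E\tilde\psi^2=V$. Let $q,q^*,\kappa_T,\kappa_C$ be its components.

For $\zeta\in(t,1)$, define $P^\zeta$ by replacing $f(\cdot|x)$ and $g(\cdot|x)$ on $(\zeta,1]$ by their averages over that interval. This preserves (1) and the bounds in Assumption SM. For $\zeta$ near one, $P^\zeta$ is an interior law and $\mathcal N$ is a neighbourhood of it. For $s,c\le\zeta$ put
$$\dot F_1(s|x)=S(s|x)\int_0^s\kappa_T\frac fS\,du,\qquad \dot F_2(c|x)=G(c|x)\int_0^c\kappa_C\frac gG\,du.$$
Extend both functions linearly to the value zero at time one. Their time derivatives $\dot f,\dot g$ are square integrable, because $S$ and $G$ are bounded below on $[0,\zeta]$. Let $v=(q,q^*,\dot f,\dot g,0)$, a direction at $P^\zeta$.

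For $s,c\le\zeta$, the integral of the left side of (A.1) over $[0,s]\times[0,c]$ is
$$E\big[q(X)a_sb_c+b_c\dot F_1(s|X)+a_s\dot F_2(c|X)\big].$$
By the isometry this equals $E[\tilde\psi D_{s,c}]=0$. For $s>\zeta$, both $a_s$ under $P^\zeta$ and $\dot F_1(s|\cdot)$ are $(1-s)/(1-\zeta)$ times their values at $\zeta$. The same holds in $c$. Thus $v$ is admissible.

The isometry also gives $\dot\theta(v)=E\psi\tilde\psi=V$. The observed score of $v$ is (A.4) with both integrals stopped at $\zeta$, so $I(v)\le V$. Lemma 2 yields $\mathcal R_A(\mathcal N)\ge\varrho_A(V)$. Let $A\to\infty$.

(ii) Enumerate the rational pairs $(s_j,c_j)$ in $[0,1)^2$. Let $D^M=(D_{s_j,c_j})_{j\le M}$, and define $\hat D^M$ likewise. Put
$$V_M(P)=\min_{\beta\in\mathbb R^M}\big\{E(\psi-\beta^\top D^M)^2+|\beta|^2/M\big\}.\tag{A.5}$$
For fixed $M$, the minimizer $\beta_M(P)$ is a continuous function of the covariance matrix of $(\psi,D^M)$ and is bounded uniformly in $P$.

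Reserve $l$ batches of $l=\lfloor n^{1/4}\rfloor$ observations. Compute $(\hat\theta_0,\hat D^M)$ on each batch, and take $l$ times the sample covariance across batches. This estimates the covariance matrix consistently, uniformly in $P$. Indeed, by Proposition 2 the normalized linear terms have bounded fourth moments, and the normalized remainders vanish in $L^2$.

Let $\hat\beta_M$ be the plug-in minimizer, projected on a fixed ball containing every $\beta_M(P)$. Compute $\hat\theta_0-\hat\beta_M^\top\hat D^M$ with $\hat\theta_0$ and $\hat D^M$ taken from the remaining observations. By independence, this estimator is uniformly linear with influence function $\psi_M=\psi-\beta_M^\top D^M$.

Choose $M_n\to\infty$ so slowly that the uniform linearization error still tends to zero, and call the resulting estimator $\hat\theta$. Uniformly in $P$,
$$nE_P(\hat\theta-\theta)^2\le V_{M_n}(P)+o(1).$$
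By Lemma 1, the functions $V_M$ are continuous and decrease to $V_{\rm eff}$. This gives the risk bound. Moreover,
$$E(\psi_M-\tilde\psi)^2=E\psi_M^2-V_{\rm eff}\to0.$$
Thus $\hat\theta$ is asymptotically linear at $P_0$ with influence function $\tilde\psi$, which gives the normal limit. ∎

### A.4 Proof of Theorem 2

(i) Fix an interior $P\in\mathcal N$. With $\kappa$ from Proposition 1, put $B(u)=\int_0^u\kappa\,d\Lambda_T$ and $\phi=\kappa-B$. As a function of $(T,C)=(s,c)$, the variable $\xi$ equals $\phi(s)$ if $s\le c$ and $-B(c)$ otherwise. Take $q^*=0$ and
$$\dot p(s,c,x)=\xi\,p(s,c,x)+1\{s>c\}\,[\phi(s)+B(c)]\,f_T(s)f_C(c)\,m(x).$$
By I1, $\int\dot p\,dx=\phi(s)f_T(s)f_C(c)$. The function $(1-F_T)B$ has derivative $\phi f_T$ and vanishes at $0$ and $1$. This has three consequences.

- We have $\int_0^1\phi f_T=0$, so $\dot p$ defines an admissible direction.
- The second term of $\dot p$ integrates to zero over $s>c$ for each $(c,x)$. The observed score is therefore $\xi$, and $I=V_{\rm KM}$.
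- We have $\dot\theta=\int_0^t\phi f_T=(1-F_T(t))B(t)=V_{\rm KM}$.

Lemma 2 gives
$$\mathcal R_A(\mathcal N)\ge\varrho_A(V_{\rm KM}(P)).\tag{A.6}$$
By Lemma 1, interior laws are dense and $V_{\rm KM}$ is continuous. Hence $\mathcal R(\mathcal N)\ge\sup_{\mathcal N}V_{\rm KM}$. Proposition 1 gives the reverse inequality and the stated limit.

(ii) The conditions $\nu_1\ne0$ and $m^*\ne m$ are open, so they hold at an interior law in $\mathcal N$. Choose a bounded $\phi$ that vanishes on $[0,t/2]$, with $\int_0^1\phi=0$ and $\int_0^t\phi=1$. Take $q^*=0$ and
$$\dot p(s,c,x)=\phi(s)\,1\{c<t/2\}\,[m^*(x)-m(x)].$$
Since $\int\dot p\,dx=0$, the direction is admissible and leaves $F_T$ unchanged. It is supported on $s>c$ and integrates to zero in $s$, so $q=0$ and $I=0$. However,
$$\dot\theta=\nu_1\,\frac t2\int\frac{(m^*-m)^2}{m}\ne0.$$
Lemma 2 gives
$$\mathcal R_A(\mathcal N)=A\quad\text{for every }A.\tag{A.7}$$

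For $r=d/4$, use the same two directions at $P_0$ and the last assertion of Lemma 2. ∎

### A.5 Proof of Corollary 1

(i) Since $V_{\rm KM}$ is bounded on $\mathcal P(r,L)$, there is $A_j$ with $\varrho_{A_j}(V_{\rm KM})>V_{\rm KM}-1/j$ at every law. The sets
$$\mathcal F_{j,l}=\big\{P:\ E_P[n(\hat\theta-\theta)^2\wedge A_j]\le V_{\rm KM}(P)-2/j\ \text{ for all }n\ge l\big\}$$
are closed and cover the laws in question.

Suppose that one of them contains a nonempty open set. It then contains an open neighbourhood $\mathcal N$ of an interior law $P_0$ on which $V_{\rm KM}\le V_{\rm KM}(P_0)+1/j$. This gives $\mathcal R_{A_j}(\mathcal N)\le V_{\rm KM}(P_0)-1/j$, contrary to (A.6).

(ii) Tightness at $P$ gives positive integers $A,l$ with $E_P[n(\hat\theta-\theta)^2\wedge A]\le A/2$ for all $n\ge l$. Each such condition defines a closed set. By (A.7), its intersection with the open set $\{\nu_1\ne0,\ m^*\ne m\}$ is nowhere dense. ∎

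### A.6 Proof of Proposition 3

(i) Equality holds if and only if $\psi^*\perp\mathcal D$. In design (a),
$$E[\psi^*D_{s,c}]=\int m^*(x)\,b_c(x)\,E[\xi_T(t)\xi_T(s)\mid X=x]\,dx.$$
This vanishes if $C\perp X$. Conversely, the conditional expectation is positive when $s=t$. If the integral vanishes for every $m^*\in\mathcal M$, then $b_c=0$ almost everywhere. Since $c$ is arbitrary, $C\perp X$. Under I2 this is equivalent to $C\perp(T,X)$.

(ii) Let $m=1$ and $y=m^*-1$. Choose a smooth $z$ orthogonal to $1$ and $y$, with $\int z^2=\int y^2$. For a small fixed $\beta>0$ and small $\eta\ge0$, set
$$f(s|x)=1+\eta(2s-1)(z+\eta y)(x),\qquad g(c|x)=1+\beta(2c-1)(y-\eta z)(x).$$
The two functions of $x$ are centred and orthogonal, so (1) holds. Also
$$F_{T^*}(t)-F_T(t)=\eta^2(t^2-t)\int y^2,$$
which is nonzero for $\eta>0$.

At $\eta=0$ we have $a_s=0$ and $\nu_2=-\nu_1\ne0$. Thus $\psi=\nu_1y(X)\xi_T(t)$ is a multiple of $D_{t,1/2}$, and $V_{\rm eff}=0$. On $\{m^*(X)=0\}$, Su's influence function equals $\nu_2\xi$, so $V_{\rm Su}>0$. By Lemma 1, the ratio tends to zero as $\eta\downarrow0$.

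(iii) Let $m=1$. Let $C$ be independent of $(T,X)$, with a smooth positive density and survival function $G$. Take $f(s|x)=(1-\eta)\mathsf D_k(s,x_1)+\eta$, where $\mathsf D_k$ is the kernel (A.8). Then $T$ is uniform, and
$$V_{\rm KM}\ge\frac{t(1-t)^2}{2G(t/2)},\qquad V_{\rm eff}\le E(\psi^0)^2\le\frac14+\frac{E[S(t|X)(1-S(t|X))]}{G(t)}.$$
As $k\to\infty$ and $\eta\downarrow0$, $S(t|x)\to1\{x_1>t\}$ in $L^2$, so the last fraction vanishes. Choose $G(t/2)$ small first, and then choose $k$ and $\eta$. ∎

### A.7 Lemmas

**Lemma 1.** *The space $\mathcal P(r,L)$ is complete, and its interior laws are dense. The functions $\theta$, $V_{\rm KM}$, $V_{\rm Su}$ and $V_M$ of (A.5) are continuous. Also $V_M\downarrow V_{\rm eff}$, so $V_{\rm eff}$ is upper semicontinuous.*

*Proof.* Total variation is equivalent here to the $L^1$ distance between the tuples $(m,m^*,f,g)$. An $L^1$ convergent sequence has a subsequence whose sections converge in $L^1(dx)$ at almost every time. Hölder balls are compact in the sup norm, so the limit satisfies Assumption SM. Equation (1) also passes to the limit. This proves completeness.

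For density, first replace $f$, $g$ and, in design (a), $m^*$ by their mixtures with a small amount of the uniform density. This preserves (1) and gives their bounds some slack. Then set
$$m'=(1-\eta)m+\eta,\qquad f'=f_T+(f-f_T)\,m/m'.$$
The marginal $f_T$ is unchanged, and $\int(f'-f_T)g\,m'\,dx=0$, so (1) still holds. As $\eta\to0$, $m/m'\to1$ in $\|\cdot\|_r$. The new law is therefore interior for small $\eta$.

Along a convergent sequence of laws, the functions $\psi^*,\psi^0,\xi,D_{s,c}$ are uniformly bounded and converge in probability under the limit law. This is immediate from their formulas, since the denominators are bounded below. The values $F_{T^*}(t)$ and $F_T(t)$ converge too. The continuity assertions follow.

Finally, $(s,c)\mapsto D_{s,c}$ is continuous in $L^2(P)$. The rational pairs thus span a dense subspace of $\mathcal D$, and $V_M\downarrow V_{\rm eff}$. ∎

**Lemma 2.** *Let $P\in\mathcal P(r,L_0)$, and let $\mathcal B$ be an open total variation ball centred at $P$. Let $v$ be an admissible direction at $P$ with $\dot\theta(v)\ne0$. If $K=0$ or $r<d/4$, then for all $L>L_0$ and $A>0$,*
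$$\mathcal R_A\big(\mathcal B\cap\mathcal P(r,L)\big)\ge\varrho_A\big(\dot\theta(v)^2/I(v)\big).$$
*If $r=d/4$, the inequality holds in the limit $L\to\infty$.*

*Proof.*

*Step 1: reduction to finite rank.* The Bernstein–Durrmeyer kernel is
$$\mathsf D_k(s,u)=(k+1)\sum_{j=0}^k\binom kj^2(su)^j\{(1-s)(1-u)\}^{k-j}.\tag{A.8}$$
It is nonnegative and integrates to one in each argument. Its integral operators converge strongly to the identity on $L^2[0,1]$ (Derriennic, 1981).

Apply this operator in every time argument of $f,g,\dot f,\dot g,K$. Assumption SM, equation (1) and equation (A.1) are preserved. The new $p$ and $\dot p$ converge to the old ones in $L^2$, so $\dot\theta$ converges.

The information converges too. Let $\mathcal O$ be conditional expectation given $(Y,\delta,X)$ under the uniform law on $[0,1]^2\times J$. Then
$$I=\int\frac{(\mathcal O\dot p)^2}{\mathcal Op}+Eq^*(X^*)^2,$$
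where $\mathcal O$ is an $L^2$ contraction and $\mathcal Op\ge L_0^{-3}$.

The claimed bound is continuous in $(\dot\theta,I)$ when $\dot\theta\neq0$. We may therefore assume that
$$f=1+e(s)^\top\alpha(x),\quad g=1+e(c)^\top\beta(x),\quad \dot f=e(s)^\top\dot\alpha(x),\quad \dot g=e(c)^\top\dot\beta(x),$$
and $K=e(s)^\top\mathsf K(x)e(c)$. Here $e$ is a basis of the polynomials of degree at most $k$ with integral zero, and $\alpha,\beta$ have finite Hölder norms.

Now (A.1) and the mean-zero conditions are finitely many continuous linear equations in $(q,q^*,\dot\alpha,\dot\beta,\mathsf K)\in L^2$. A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. We may thus also assume that these five functions are $C^\infty$, keeping $\mathsf K=0$ if $K=0$.

*Step 2: an auxiliary family satisfying I1.* Fix $\bar\gamma<\infty$. All bounds below are uniform in $|\gamma|\le\bar\gamma$. Put $\tau=\gamma/\sqrt n$ and
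$$m_\gamma=m(1+\tau q),\quad m^*_\gamma=m^*+\tau\dot m^*,\quad\alpha_\gamma=\alpha+\tau\dot\alpha,\quad\beta_\gamma=\beta+\tau\dot\beta.$$
By (1) and (A.1), the matrix $\operatorname{Cov}_{m_\gamma}(\alpha_\gamma,\beta_\gamma)+\tau\int\mathsf Km_\gamma$ is $O(1/n)$. Subtract it from $\tau\mathsf K(x)$ to obtain $\mathsf K_\gamma(x)$. Then
$$\operatorname{Cov}_{m_\gamma}(\alpha_\gamma,\beta_\gamma)+\int\mathsf K_\gamma m_\gamma=0.\tag{A.9}$$

Let $\bar P_\gamma$ have covariate densities $m_\gamma,m_\gamma^*$ and conditional density of $(T,C)$ given by
$$(1+e(s)^\top\alpha_\gamma)(1+e(c)^\top\beta_\gamma)+e(s)^\top\mathsf K_\gamma e(c).$$
This is positive for large $n$, but it need not satisfy I2. The likelihood ratio of one observation under $\bar P_\gamma$, relative to $P$, is $1+\tau\dot\ell_v+O(1/n)$, with $\dot\ell_v$ bounded. The family is therefore locally asymptotically normal with information $I(v)$.

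Choose an amplitude $\eta$ and a scale $h$ as follows, where $\rho>0$ is a small constant.

| Case | $\eta$ | $h^d$ | $\eta h^{-r}$ | $n^2\eta^4h^d$ |
|---|---|---|---|---|
| $K=0$ | $n^{-1/2}$ | $1/\log n$ | $o(1)$ | $o(1)$ |
| $K\neq0$, $r<d/4$ | $n^{-1/4}$ | $1/(n\log n)$ | $o(1)$ | $o(1)$ |
| $K\neq0$, $r=d/4$ | $n^{-1/4}$ | $\rho/n$ | $\rho^{-1/4}$ | $\rho$ |

In every case $\|\mathsf K_\gamma\|_r=O(\eta^2)$ and $\sqrt n\,\eta h^{d/3}\to0$.

*Step 3: hiding the conditional dependence.* Take a compactly supported $C^\infty$ function $\phi$ with $\sum_{z\in\mathbb Z^d}\phi(x-z)^2=1$. Let the $\sigma_z$ be independent and uniform on $\{-1,1\}^k$. Put
$$\omega_1(x)=\sum_z\sigma_z\phi(x/h-z),\qquad \omega_2(x)=\eta^{-2}\mathsf K_\gamma(x)^\top\omega_1(x).$$
Both fields are bounded and have Hölder norm $O(h^{-r})$. They involve $O(h^{-d})$ signs, and each sign affects a set of volume $O(h^d)$. At every $x$, $E_\sigma\omega_1=0$ and $E_\sigma\omega_1\omega_1^\top=\mathrm{Id}$.

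Let $\tilde P_{\gamma,\sigma}$ have the covariate law of $\bar P_\gamma$ and make $T,C$ conditionally independent, with coefficient functions $\alpha_\gamma+\eta\omega_1$ and $\beta_\gamma+\eta\omega_2$. Then $E_\sigma\tilde P_{\gamma,\sigma}=\bar P_\gamma$ exactly. Thus $\Delta_\sigma=d\tilde P_{\gamma,\sigma}/d\bar P_\gamma-1$ is $O(\eta)$ and has mean zero over $\sigma$ at every point.

For an independent copy $\sigma'$, put $U=\int\Delta_\sigma\Delta_{\sigma'}\,d\bar P_\gamma$. It has mean zero, and changing one sign changes it by $O(\eta^2h^d)$. For a centred function of independent variables with bounded differences $c_i$, McDiarmid (1989) gives $Ee^{\lambda U}\le\exp(\lambda^2\sum c_i^2/8)$. Since $1+U\ge0$,
$$1+\chi^2\big(E_\sigma\tilde P_{\gamma,\sigma}^{\,n},\bar P_\gamma^{\,n}\big)=E(1+U)^n\le Ee^{nU}\le\exp\{O(n^2\eta^4h^d)\}.\tag{A.10}$$

*Step 4: restoring I1 exactly.* Let $\mathcal E$ be the span of $1$ and the coordinates of $\alpha,\beta,\dot\alpha,\dot\beta$. It is a fixed finite-dimensional space of Hölder functions. Let $y$ range over a fixed basis of $\mathcal E$ together with the function $m_\gamma^*/m_\gamma$. Consider the entries of
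$$\int y\,\omega_1m_\gamma,\quad\int y\,\omega_2m_\gamma,\quad\int(\omega_1\omega_1^\top-\mathrm{Id})m_\gamma,\quad\int(\omega_1\omega_2^\top-\eta^{-2}\mathsf K_\gamma)m_\gamma.$$
Each has mean zero and bounded differences $O(h^d)$, hence variance $O(h^d)$. The event $\Omega_\gamma$ that all are at most $h^{d/3}$ in absolute value therefore has probability $1-O(h^{d/3})$.

On $\Omega_\gamma$, let $\omega_1^\perp$ and $\omega_2^\perp$ be the residuals from projecting the two fields on $\mathcal E$ in $L^2(m_\gamma)$. The Gram matrix of the basis converges to a positive definite matrix. The projections consequently have Hölder norm $O(h^{d/3})$. It follows that
$$\mathsf M=\Big(\int\omega_1^\perp\omega_1^{\perp\top}m_\gamma\Big)^{-1}\int\big(\eta^{-2}\mathsf K_\gamma-\omega_1^\perp\omega_2^{\perp\top}\big)m_\gamma=O(h^{d/3}).$$

Define $P_{\gamma,\sigma}$ in the same way as $\tilde P_{\gamma,\sigma}$, but with coefficient functions
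$$\alpha_\gamma+\eta\,\omega_1^\perp,\qquad \beta_\gamma+\eta\,(\omega_2^\perp+\mathsf M^\top\omega_1^\perp).$$
The added terms are orthogonal to $1$, $\alpha_\gamma$ and $\beta_\gamma$. By the choice of $\mathsf M$, the covariance of these two coefficient functions is the left side of (A.9), which is zero. Thus $P_{\gamma,\sigma}$ satisfies both I1 and I2.

Its densities converge uniformly to those of $P$. The Hölder norms in Assumption SM are at most $L_0+o(1)+O(\eta h^{-r})$. For large $n$, therefore, $P_{\gamma,\sigma}\in\mathcal B\cap\mathcal P(r,L)$. This holds for every $L>L_0$ in the first two cases of the table. In the third it holds when $L$ is large enough, given $\bar\gamma$ and $\rho$.

The correction is too small to detect. We have $dP_{\gamma,\sigma}/d\tilde P_{\gamma,\sigma}=1+O(\eta h^{d/3})$, so their $n$-fold products are within $O(\sqrt n\,\eta h^{d/3})=o(1)$ in total variation. Together with (A.10), this gives
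$$\big\|E_\sigma[P_{\gamma,\sigma}^{\,n}\mid\Omega_\gamma]-\bar P_\gamma^{\,n}\big\|_{TV}\le O\big((n^2\eta^4h^d)^{1/2}\big)+o(1).\tag{A.11}$$
Also $\int\omega_1^\perp m_\gamma=0$ and $\eta\int\omega_1^\perp m^*_\gamma=O(\eta h^{d/3})=o(n^{-1/2})$. Hence, uniformly on $\Omega_\gamma$,
$$\theta(P_{\gamma,\sigma})=\theta(P)+\gamma\,\dot\theta(v)/\sqrt n+o(n^{-1/2}).\tag{A.12}$$

*Step 5: the risk.* The loss $y^2\wedge A$ is bounded and Lipschitz. Bound the maximal risk from below by its average over $\sigma\in\Omega_\gamma$, and use (A.11) and (A.12). The maximal risk of any $\hat\theta$ is then at least
$$\sup_{|\gamma|\le\bar\gamma}E_{\bar P_\gamma}\Big[\big\{\sqrt n(\hat\theta-\theta(P))-\gamma\dot\theta(v)\big\}^2\wedge A\Big]-O\big((n^2\eta^4h^d)^{1/2}\big)-o(1).\tag{A.13}$$

Suppose that $I=I(v)>0$. We use the local asymptotic minimax theorem (Le Cam and Yang, 2000, Chapter 6). For a locally asymptotically normal family with information $I$ and a bounded bowl-shaped loss $l$, it states that
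$$\lim_{\bar\gamma\to\infty}\liminf_{n\to\infty}\inf_{\hat\gamma}\sup_{|\gamma|\le\bar\gamma}E_\gamma\, l(\hat\gamma-\gamma)\ge\int l\,dN(0,1/I).$$
With $l(y)=\dot\theta^2y^2\wedge A$, the right side is $\varrho_A(\dot\theta^2/I)$.

If $I=0$, the observed laws under $\bar P_\gamma^{\,n}$ and $P^n$ merge in total variation. Take $j$ values of $\gamma$ spaced $2\sqrt A/|\dot\theta|$ apart. Any estimate has loss below $A$ at no more than one of them. The supremum in (A.13) is then at least $A(1-1/j)-o(1)$, and $j$ can be taken arbitrarily large as $\bar\gamma\to\infty$.

In the first two cases of the table, let $n\to\infty$ and then $\bar\gamma\to\infty$ in (A.13). In the third, choose $\bar\gamma$ large, then $\rho$ small, and then $L$ large. ∎

## References

Bickel, P. J., and Y. Ritov (1988): "Estimating integrated squared density derivatives: sharp best order of convergence estimates," *Sankhyā A*, 50.

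Birgé, L., and P. Massart (1995): "Estimation of integral functionals of a density," *Annals of Statistics*, 23.

Chen, X., and A. Santos (2018): "Overidentification in regular models," *Econometrica*, 86.

Chen, X., and H. Xie (2026): "On local overidentification and efficiency gains in modern causal inference and data combination," arXiv:2510.16683.

Derriennic, M. M. (1981): "Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés," *Journal of Approximation Theory*, 31.

Drton, M., and S. Sullivant (2007): "Algebraic statistical models," *Statistica Sinica*, 17.

Farina, R., A. Goodman, N. Makarov, and C. Fannjiang (2026): "A reliable AI-powered Kaplan-Meier estimator," arXiv:2612.17321.

Gill, R. D. (1980): *Censoring and Stochastic Integrals*, Mathematical Centre Tracts 124.

Koltchinskii, V., and M. Li (2023): "Functional estimation in high-dimensional and infinite-dimensional models," arXiv preprint.

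Le Cam, L., and G. L. Yang (2000): *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer.

McDiarmid, C. (1989): "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press.

Ritov, Y., and P. J. Bickel (1990): "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, 18.

Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008): "Higher order influence functions and minimax estimation of nonlinear functionals," *IMS Collections*, 2.

Robins, J. M., and Y. Ritov (1997): "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models," *Statistics in Medicine*, 16.

Robins, J. M., and A. Rotnitzky (1992): "Recovery of information and adjustment for dependent censoring using surrogate markers," in *AIDS Epidemiology*, Birkhäuser.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3.

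Rothe, C. (2010): "Nonparametric estimation of distributional policy effects," *Journal of Econometrics*, 155.

Su, J.-H. (2019): "Counterfactual inference in duration models with random censoring," arXiv:1902.08502.

Wellner, J. A. (1982): "Asymptotic optimality of the product limit estimator," *Annals of Statistics*, 10.

Westling, T., A. Luedtke, P. B. Gilbert, and M. Carone (2024): "Inference for treatment-specific survival curves using machine learning," *Journal of the American Statistical Association*, 119.
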